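# How Many Modules Must Be Tested Together? Nearly Tight Bounds for Loading Order in Reconfigurable Action Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

In Ji's Reconfigurable Action Theories (RAT), loading a module changes the causal laws that govern later steps. Ji gives sufficient conditions under which two modules reach the same final configurations in either loading order. We study how far such a test on small groups of modules can be extended to large groups.

Call a set of modules *critical* at a configuration if its possible final configurations depend on the loading order, while those of every proper subset do not. We bound its size in terms of the number $w$ of *live* fluents, which are roughly the fluents through which one loading step can influence another. The number of modules, their laws, and their other fluents are unrestricted.

For $w\ge2$ and $d=2^w$, the largest critical set has between $g(d-1)+1$ and $O(wd^4g(d))$ modules, where $g$ is Landau's function. Its size is therefore $\exp((1+o(1))\sqrt{d\ln d})$, which is doubly exponential in $w$. Six Boolean fluents permit a critical set of more than a million modules, in which every pair satisfies all of Ji's conditions but one. If loading is deterministic, or if loading actions have no dynamic laws, the largest size falls to $2^{\Theta(w)}$. For unloading, no bound in terms of the number of fluents exists.

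## 1. Introduction

An agent harness often loads several components before starting a task. Its designer would like the result to be independent of the order in which they arrive. Ji [1] studies this question in Reconfigurable Action Theories, where actions add and remove fragments of a causal action description [2, 3]. His Theorem 3 gives sufficient conditions for two modules to have the same possible final configurations in either order.

Consider a harness with a large catalogue of modules. Suppose its designer has verified, from the initial configuration, that every group of at most $k$ modules can be loaded in any order with the same results. For which $k$ does this settle the question for the whole catalogue? An answer would turn the two-module result into an exact criterion for any number of modules.

If loading actions were fixed relations that commute at every state, pairs would suffice. Here, commutation is known only along executions from one configuration, and each module is loaded only once. Moreover, a loaded module can change the effect of every later loading action, even if it has no fluents of its own. It is therefore unclear that $k$ can be bounded independently of the catalogue, even for a fixed vocabulary.

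We show that it can, and determine the best value up to a factor polynomial in its logarithm. The parameter is the number $w\ge2$ of live fluents (Definition 2). Write $d=2^w$, and let $g(d)$ be the largest order of a permutation of $d$ points. Our contributions are as follows.

1. *A doubly exponential lower bound.* Groups of $g(d-1)$ modules do not suffice. The modules in the construction are empty, and every loading order has an execution. The only hypothesis of Ji's theorem that fails is the absence of dynamic laws for loading actions.
2. *A nearly matching upper bound.* Groups of $O(wd^4g(d))$ modules suffice in every finite RAT system with at most $w$ live fluents. Modules may add constraints, block one another, and change one another's loading effects.
3. *The source of the second exponential.* The required size is $2^{\Theta(w)}$ if loading is deterministic. The same holds if loading actions have no dynamic laws.
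4. *Limits of the upper bound.* Each kind of fluent that we count as live can, by itself, make the required size unbounded. For unloading, the size is unbounded even without fluents.

Section 2 recalls RAT and three classical results. Section 3 states the main theorem. Section 4 proves its lower bounds, and Sections 5 and 6 prove its upper bounds. Section 7 gives the unbounded examples. Sections 8 and 9 discuss earlier work and limitations.

## 2. Preliminaries

We recall the part of RAT needed for loading. All systems are finite and ground.

### 2.1. RAT systems and configurations

A *signature* consists of basic fluents, defined fluents, and actions. A *state* over a fluent set $V$ contains exactly one of $x$ and $\neg x$ for each $x\in V$. We write $\mathsf{St}(V)$ for the set of these states, and $\mathsf{Base}(v)$ for the basic literals in a literal set $v$.

Static laws, dynamic laws, and nonexecutability laws have the respective forms

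$$
\mathsf{caused}\ h\ \mathsf{if}\ \psi,\qquad
\mathsf{caused}\ \ell\ \mathsf{if}\ \psi\ \mathsf{after}\ a\land\varphi,\qquad
\mathsf{nonexecutable}\ a\ \mathsf{if}\ \varphi .
$$

The *head* $h$ is a literal or $\bot$, and the head $\ell$ is a basic literal. We call $\varphi$ the *source condition* and $\psi$ the *target condition*. Both are propositional formulas over fluents. The notation $a\ \mathsf{causes}\ \ell\ \mathsf{if}\ \varphi$ denotes a dynamic law with $\psi=\top$.

A *RAT system* has a core and finitely many modules. We call these its *components*. Each component has a signature and laws over that signature. Components may share symbols, except that a basic fluent outside the core is *private* to one module. The core declares the actions $\mathit{load}(M)$ and $\mathit{unload}(M)$ for every module $M$.

Each module $M$ also has an *initializer* $\mathsf{Init}_M$. It maps each partial valuation of the system's fluents to a set of assignments to the private basic fluents of $M$. A module is *empty* if it has no symbols or laws and its initializer always returns $\{\emptyset\}$.

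For a module set $K$, the description $\mathcal D[K]$ is the union of the core and the modules in $K$. These components are *active*. A *configuration* $\langle K,s\rangle$ pairs $K$ with a state over the fluents of $\mathcal D[K]$. It is *admissible* if $s$ equals the union of $\mathsf{Base}(s)$ and the heads of the active static laws whose conditions hold in $s$.

### 2.2. Loading transitions

Let $\langle K,v\rangle$ be admissible, let $M\notin K$, and let $v'$ be a state over the fluents of $\mathcal D[K\cup\{M\}]$. For each component $L$ active after loading, let $H_L$ contain:

- the heads of the static laws of $L$ with $v'\models\psi$;
- if $L\ne M$, the heads of the dynamic laws of $L$ for $\mathit{load}(M)$ with $v\models\varphi$ and $v'\models\psi$.

A component *blocks* an action in $v$ if it has a nonexecutability law for that action with $v\models\varphi$. Let $Y$ be the restriction of $v'$ to the private basic fluents of $M$. Loading $M$ can lead from $v$ to $v'$ exactly when no component of $\mathcal D[K]$ blocks it, $Y\in\mathsf{Init}_M(v)$, and

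$$
\bigcup_L H_L\ \cup\ \mathsf{Base}(v\cap v')\ \cup\ Y\;=\;v'. \tag{1}
$$

The middle term expresses inertia. This is Definition 4 of [1] for a loading action, written with the reduct criterion from Section 5 of that paper. The resulting configuration is always admissible.

### 2.3. Loading two modules

Theorem 3 of [1] concerns two inactive modules at an admissible configuration $\langle K,s\rangle$. It shows that both loading orders have the same nonempty set of final configurations under the following hypotheses.

- **(J1)** The modules share no symbol with each other or with $\mathcal D[K]$.
- **(J2)** $\mathcal D[K]$ has no dynamic law for either loading action.
- **(J3)** At each admissible state under $K$, both initializers offer an assignment. Every offered assignment extends to an admissible state of its module alone.
- **(J4)** Neither load is blocked in $s$, and $s$ is the only admissible state with its basic literals.
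- **(J5)** At admissible states with one of the two modules added, deleting that module's fluent values does not change the output of the other initializer.
- **(J6)** No static law of $\mathcal D[K]$ or of either module has a basic head.

### 2.4. Relations, Landau's function, and sunflowers

We write $XR$ for the image of a set $X$ under a relation $R$, and compose relations from left to right. Landau [4] proved that

$$
\ln g(d)\sim\sqrt{d\ln d}. \tag{2}
$$

Let $R$ be a relation on at most $d$ points. Let $\lambda$ be the least common multiple of the periods of its strongly connected components that contain cycles. Then $R^{t+\lambda}=R^t$ for every $t\ge(d-1)^2+1$ [5, 6]. These periods sum to at most $d$, so $\lambda\le g(d)$. Hence the number of distinct relations among $R^0,R^1,R^2,\ldots$ is at most

$$
r(d)=(d-1)^2+1+g(d). \tag{3}
$$

A *sunflower* is a family of distinct sets whose pairwise intersections are all equal. Every family of more than $k!\,(r-1)^k$ distinct $k$-element sets contains a sunflower with $r$ members [7].

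## 3. Critical sets of modules

A test on small groups fails when the smallest set that depends on loading order is too large to be tested. We first name such sets.

**Definition 1 (Critical set).** Let $\langle K,s\rangle$ be admissible. A set $S$ of inactive modules is *order independent* at $\langle K,s\rangle$ if all orders of loading its members give the same set of final states. This set may be empty, and we denote it by $\mathsf{Post}(S)$. The set $S$ is *critical* if it is not order independent, but all its proper subsets are.

### 3.1. Motivating example

Let $n\ge3$, and take a core without fluents or laws. For $1\le t<n$, module $M_t$ has one private basic fluent $x_t$, initialized to false. Module $N$ has one private basic fluent $x$. Its initializer makes $x$ true if its input assigns values to all of $x_1,\ldots,x_{n-1}$, and false otherwise. There are no laws, and no module is initially active.

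Every pair of modules satisfies (J1)–(J6). However, $x$ becomes true exactly when $N$ is loaded after all the other modules. Thus $\{M_1,\ldots,M_{n-1},N\}$ is critical. Any bound on critical sets must account for the fluents that pass information between loading steps.

### 3.2. Live fluents

Counting all fluents would be wasteful, since much of a module's private state may matter only to its ordinary actions. A *loading law* is a dynamic or nonexecutability law for an action $\mathit{load}(M)$. An initializer *reads* $x$ if $\mathsf{Init}_M(v)\ne\mathsf{Init}_M(v\setminus\{x,\neg x\})$ for some $v$.

**Definition 2 (Sealed and live fluents).** A fluent $x$ is *sealed* if no initializer reads it and one of the following holds.

- (a) It is basic, and neither $x$ nor $\neg x$ is the head of a static law or a loading law.
- (b) It is defined, only one component declares it, and it occurs in no source condition of a loading law.

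Every other fluent is *live*.

A sealed basic fluent may receive a value that depends on the state at loading. It may also occur in the conditions of any law, and ordinary actions may change it. Order independence compares complete states, including their sealed values. In Ji's calculator example, every fluent is sealed.

### 3.3. The size of a critical set

Let $h(w)$ be the supremum of the sizes of critical sets, over all admissible configurations of systems with at most $w$ live fluents. Define $h_{\mathrm{det}}(w)$ in the same way for systems in which each loading action has at most one successor at each admissible configuration. Define $h_0(w)$ for systems with no dynamic law for any loading action.

**Theorem 1 (Size of critical sets).** *Let $w\ge2$ and $d=2^w$. Then*

$$
\begin{aligned}
&\text{(i)}& g(d-1)+1\;&\le\;h(w)\;\le\;(4w+6)\,d^4\bigl(g(d)+d^2\bigr),\\
&\text{(ii)}& d\;&\le\;h_{\mathrm{det}}(w)\;\le\;(2w+3)\,d^2(d+2),\\
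&\text{(iii)}& d\;&\le\;h_0(w)\;\le\;(10w+15)\,d^4 .
\end{aligned}
$$

*In particular, $\ln h(w)\sim\sqrt{w\,2^w\ln2}$.*

Deleting one cycle from a permutation shows that $g(d)\le d\,g(d-1)$. The bounds in (i) therefore differ by a factor $2^{O(w)}$, which is polynomial in $\ln h(w)$.

Every set that is not order independent contains a critical set. This gives the following exact criterion.

**Corollary 1.** *Fix an admissible configuration of a system with at most $w$ live fluents, where $w\ge2$. All sets of inactive modules are order independent if and only if all such sets of size at most $h(w)$ are. No smaller number works for all these systems.*

## 4. Large critical sets

We now prove the lower bounds. Each construction has $w\ge2$ basic core fluents and starts with no active module. Let $Q$ be the set of the $d=2^w$ core states.

Suppose there are no static laws and all modules are empty. The core can then assign any relation $\rho\subseteq Q\times Q$ to a loading action $a$. For all $p,q\in Q$ and $\ell\in q$, include

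$$
\mathsf{caused}\ \ell'\ \mathsf{if}\ \textstyle\bigwedge q\ \ \mathsf{after}\ a\land\bigwedge p,
$$

where $\ell'$ is $\ell$ if $(p,q)\in\rho$, and the complement of $\ell$ otherwise. For source $p$ and target $q$, only the laws for this pair contribute to (1). Thus (1) holds exactly when $(p,q)\in\rho$.

### 4.1. Counting loads in the set of possible states

One execution can distinguish only $d$ core states. The set of possible states can count much further if different executions follow cycles of different lengths. This device is familiar from unary automata [8]. We also need a module that detects the count while commuting with all earlier loads.

**Proposition 1.** *There is a system with $w$ fluents and a critical set of $g(d-1)+1$ empty modules. Every loading order has an execution, and every pair of modules satisfies all of (J1)–(J6) except (J2).*

*Proof.* Choose an initial state $s$, and put $O=Q\setminus\{s\}$. Let $\pi$ be a permutation of $O$ of order $G=g(d-1)>1$. Let $O_0$ contain one point from each cycle of $\pi$, and put $O_t=O_0\pi^t$. Then $O_t\subseteq O_0$ exactly when every cycle length divides $t$, that is, when $G$ divides $t$.

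Take empty modules $M_1,\ldots,M_G,N$, and assign the following relations to their loading actions.

- Loading any $M_t$ takes $s$ to any state in $O_1$, and takes $o\in O$ to $o\pi$.
- Loading $N$ leaves each state in $O_0$ unchanged. It takes each other state, including $s$, to any state in $O$.

Every state has a successor under each relation. Loading any $t\ge1$ of the modules $M_1,\ldots,M_G$ gives $O_t$, so sets without $N$ are order independent.

Suppose $N$ is loaded after $t<G$ other modules. Some possible state then lies outside $O_0$, so loading $N$ gives exactly $O$. Later loads preserve $O$. Hence every proper subset containing $N$ is order independent. The full set also gives $O$ whenever $N$ is not last.

If $N$ is last, the preceding set of states is $O_G=O_0$, and the result is $O_0\ne O$. The full set is therefore critical.

The remaining hypotheses hold because the modules are empty and there are no defined fluents, static laws, or nonexecutability laws. ∎

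For $w=6$, cycles of lengths $3,4,5,7,11,13,19$ fit in the 63 available states. They give a critical set of $1{,}141{,}141$ modules.

### 4.2. A short description

The laws above enumerate states. Doubly exponential growth also occurs with short laws.

Let $w=2k+1$. Use a flag $e$ and two $k$-bit registers $\alpha,\beta$, all initially zero. Let $O$ consist of the states with $e$ true and $\beta\le\alpha$. Let $\pi$ increment $\beta$ modulo $\alpha+1$, and let $O_0\subseteq O$ be given by $\beta=\alpha$.

Every loading action causes $e$. The other laws are

$$
\begin{aligned}
&\mathsf{caused}\ \ell\ \mathsf{if}\ \ell\ \mathsf{after}\ \mathit{load}(M_t)\land\neg e
&&(\ell\text{ a literal of }\alpha),\\
&\mathit{load}(M_t)\ \mathsf{causes}\ \ell\ \mathsf{if}\ e\land\mathit{next}_\ell
&&(\ell\text{ a literal of }\beta),\\
&\mathsf{caused}\ \ell\ \mathsf{if}\ \ell\land(\beta\le\alpha)\ \mathsf{after}\ \mathit{load}(N)\land(\neg e\lor\beta\ne\alpha)
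&&(\ell\text{ a literal of }\alpha\text{ or }\beta).
\end{aligned}
$$

Here $\mathit{next}_\ell$ says that $\ell$ holds of the next value of $\beta$. This value is $0$ if $\beta=\alpha$, and $\beta+1$ otherwise.

By (1), these laws give the relations of Proposition 1 on $O\cup\{s\}$, and no other state is reachable. There are $O(k)$ law schemas, each of size polynomial in $k$. The order of $\pi$ is $\operatorname{lcm}(1,\ldots,2^k)$, which is $\exp((1+o(1))2^k)$ by the prime number theorem.

### 4.3. The two restricted classes

**Proposition 2.** *Both $h_{\mathrm{det}}(w)$ and $h_0(w)$ are at least $d$.*

*Proof.* Both constructions use modules $M_1,\ldots,M_{d-1},N$, where each $M_t$ is empty. List $Q$ as a Gray code $q_0,\ldots,q_{d-1}$, so that consecutive states differ in one fluent. Start at $q_0$.

*Deterministic loading.* Let $N$ also be empty. Loading any $M_t$ takes $q_i$ to $q_{\min(i+1,d-1)}$. Loading $N$ takes $q_{d-1}$ to $q_0$ and fixes every other state.

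A proper subset containing $i$ of the modules $M_t$ ends at $q_i$ in every order. The full set ends at $q_0$ if $N$ is last, and at $q_{d-1}$ otherwise.

*No dynamic laws.* For $i\ge1$, let $\ell_i$ be the literal in $q_i\setminus q_{i-1}$. The only laws are the core laws $\mathsf{caused}\ \ell_i\ \mathsf{if}\ \bigwedge q_i$. By (1), a step can reach $q_i$ exactly from $q_{i-1}$ and $q_i$, and can reach $q_0$ only from $q_0$.

Give $N$ one private basic fluent $x$. Its initializer makes $x$ true when the core state is $q_{d-1}$, and false otherwise. This fluent is sealed.

Loading any $k<d$ modules in any order gives exactly the core states $q_0,\ldots,q_k$. If $N$ is among them, it is loaded after at most $d-2$ steps, so $x$ is false. For the full set, $x$ can be true exactly when $N$ is last. ∎

In the second construction, every pair satisfies all of Ji's hypotheses except (J6).

## 5. From a critical set to fixed relations

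The upper bounds must handle unrestricted sealed state and laws that change with every load. This section removes both difficulties.

Fix a system with at most $w$ live fluents, where $w\ge2$. Fix a critical set $S$ at $\langle K,s\rangle$, and put $d=2^w$ and $E=(w+1)d^2$.

### 5.1. Fixing the sealed basic values

Since proper subsets of $S$ are order independent, the result of loading $S$ depends only on the last module. Choose $N_1,N_2\in S$ that give different results as the last module, and put $T=S\setminus\{N_1,N_2\}$. After exchanging their names if necessary, there is a state $u$ that is reached by loading $T,N_1,N_2$ but not by loading $T,N_2,N_1$.

Let $y$ consist of the literals of $u$ on sealed basic fluents. A state *agrees with $y$* if all its sealed basic literals belong to $y$. By (1), loading cannot change a sealed basic fluent that is already present. Hence, if a loading sequence ends in a state that agrees with $y$, all its earlier states agree with $y$.

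For $U\subseteq S$, let $W_U$ be the set of live fluents of $\mathcal D[K\cup U]$. Write $\mathsf{live}(v)$ for the restriction of $v$ to live fluents. For $U\subsetneq S$, define

$$
X(U)=\{\mathsf{live}(v)\mid v\in\mathsf{Post}(U),\ v\text{ agrees with }y\}.
$$

### 5.2. Transitions on live fluents

Let $U\subsetneq S$ and $M\in S\setminus U$. Let $p\in\mathsf{St}(W_U)$ and $q\in\mathsf{St}(W_{U\cup\{M\}})$. Consider a component $L$ of $\mathcal D[K\cup U\cup\{M\}]$ and an assignment $z$ to its sealed defined fluents.

Compute $H_L(p,q,z)$ as in Section 2.2, evaluating source conditions in $p\cup y$ and target conditions in $q\cup y\cup z$. Definition 2 ensures that these assignments cover all fluents in the conditions. Call $z$ an *option* for $L$ at $(p,q)$ if

$$
z\subseteq H_L(p,q,z)\subseteq q\cup z .
$$

Let $Y$ be the restriction of $q\cup y$ to the private basic fluents of $M$. Define $R_M^U$ to contain $(p,q)$ exactly when the following conditions hold.

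- **(R1)** No component of $\mathcal D[K\cup U]$ blocks $\mathit{load}(M)$ in $p\cup y$, and $Y\in\mathsf{Init}_M(p)$.
- **(R2)** One can choose an option $z_L$ for every component $L$ of $\mathcal D[K\cup U\cup\{M\}]$ so that
$$q\subseteq\mathsf{Base}(p)\cup Y\cup\bigcup_LH_L(p,q,z_L).$$

Define $\widehat R_M^U$ in the same way, but accept an option only if it is contained in $u$.

**Lemma 1.** *Let $U\subsetneq S$ and $M\in S\setminus U$.*

- *(i) If $U\cup\{M\}\ne S$, then $X(U\cup\{M\})=X(U)R_M^U$.*
- *(ii) Let $u'$ be the restriction of $u$ to the fluents of $\mathcal D[K\cup U\cup\{M\}]$. Loading $U$ and then $M$ can reach $u'$ if and only if $\mathsf{live}(u')\in X(U)\widehat R_M^U$.*

*Proof.* Let $v\in\mathsf{Post}(U)$ agree with $y$, and put $p=\mathsf{live}(v)$. A candidate successor $v'$ that agrees with $y$ is specified by its live part $q$ and one assignment $z_L$ for each active component.

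No initializer reads a sealed fluent, so $\mathsf{Init}_M(v)=\mathsf{Init}_M(p)$. The blocking and initialization tests are therefore exactly (R1).

Every head in $H_L$ is $\bot$, a live literal, or a literal on a sealed defined fluent of $L$. Thus the left side of (1) is contained in $v'$ exactly when $H_L\subseteq q\cup z_L$ for all $L$.

For the reverse inclusion, inertia and $Y$ supply all sealed basic literals. A literal of $z_L$ can come only from $H_L$, since no other component declares its fluent. The live literals must be supplied as stated in (R2). Hence (1) holds exactly when the $z_L$ are options witnessing (R2).

Every predecessor of a state that agrees with $y$ also agrees with $y$. Allowing all choices of the $z_L$ now gives (i). Fixing them to their values in $u$ gives (ii). ∎

By Lemma 1 and the choice of $u$,

$$
\mathsf{live}(u)\in X(T)\,R_{N_1}^{T}\,\widehat R_{N_2}^{T\cup\{N_1\}},
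\qquad
\mathsf{live}(u)\notin X(T)\,R_{N_2}^{T}\,\widehat R_{N_1}^{T\cup\{N_2\}}. \tag{4}
$$

### 5.3. Few modules determine one step

Many modules may have laws for the same step. However, one module suffices to forbid a transition, and one suffices to supply each literal.

**Lemma 2.** *Let $U\subsetneq S$ and $M\in S\setminus U$. There is a set $A\subseteq U$ with $|A|\le E$ and the following properties.*

- *(i) If $A\subseteq U'\subseteq U$, then $W_{U'}=W_U$ and $R_M^{U'}=R_M^U$.*
- *(ii) For each $(p,q)$, if some module of $U$ has no option, then some module of $A$ has none.*

*The same statement holds for $\widehat R$, with its restricted options.*

*Proof.* Put the following modules of $U$ into $A$.

1. For each live fluent declared in $U$, take one module that declares it.
2. For each $p$, take one module that blocks $\mathit{load}(M)$ in $p\cup y$, if there is one.
3. For each $(p,q)$, take one module with no option, if there is one.
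4. For each $(p,q)\in R_M^U$, fix options witnessing (R2). For each literal of $q$ supplied by a module of $U$, take one such module.

No pair contributes in both Steps 3 and 4. Hence $|A|\le w+d+wd^2\le E$. Step 3 gives (ii).

Let $A\subseteq U'\subseteq U$. Step 1 gives $W_{U'}=W_U$. If $(p,q)\in R_M^U$, then (R1) also holds for $U'$. By Step 4, the fixed options still witness (R2) when restricted to the remaining components.

Conversely, let $(p,q)\in R_M^{U'}$. By Steps 2 and 3, no module of $U$ blocks the step, and every module of $U$ has an option. Extend a witness for $U'$ with arbitrary options for $U\setminus U'$. This gives a witness for $U$.

The argument applies unchanged to restricted options. ∎

### 5.4. A large subset with fixed effects

We next find many modules whose presence does not affect one another's loading relations, once the rest of $T$ is active.

**Definition 3 (Irredundant family).** An *irredundant family* on a set $Q$ consists of a finite index set $B$, relations $R_M\subseteq Q\times Q$ for $M\in B$, and sets $\Phi(U)\subseteq Q$ for $U\subseteq B$. They must satisfy:

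- **(F1)** $\Phi(U\cup\{M\})=\Phi(U)R_M$ whenever $M\in B\setminus U$;
- **(F2)** $\Phi(U)\ne\Phi(V)$ whenever $U\subsetneq V\subseteq B$.

**Lemma 3.** *There is an irredundant family on at most $d$ points with*

$$
|S|\le(2w+3)\,d^2\,(|B|+2). \tag{5}
$$

*If loading is deterministic, each $\Phi(U)$ has at most one element. If loading actions have no dynamic laws, the family also satisfies:*

- **(F3)** *If $p\in\Phi(U)$, $M\in B\setminus U$, and $\{p\}R_M\ne\emptyset$, then $(p,p)\in R_M$.*

*Proof.* We choose $B$ and then check each property.

*(i) Choose the index set.* For each $M\in T$, let $A_M$ be the set given by Lemma 2 for $R_M^{T\setminus\{M\}}$. Let $A_*$ be the union of the sets given for the four relations in (4). Thus $|A_*|\le4E$.

Form a graph on $T\setminus A_*$ by joining $L$ and $M$ when $L\in A_M$ or $M\in A_L$. A subgraph with $k\ge1$ vertices has at most $Ek$ edges, so it has a vertex of degree at most $2E$. The graph can therefore be colored with $2E+1$ colors.

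Let $B$ be a largest color class, or the empty set if there are no vertices. Then

$$
|S|\le2+4E+(2E+1)|B|=(2E+1)(|B|+2),
$$

which implies (5). Put $T_0=T\setminus B$. This set contains $A_*\cap T$ and every $A_M$ with $M\in B$. In particular, $W_{T_0}=W_T$. Define

$$
Q=\mathsf{St}(W_T),\qquad \Phi(U)=X(T_0\cup U),\qquad R_M=R_M^{T\setminus\{M\}} .
$$

*(ii) Check (F1).* If $M\in B\setminus U$, then $A_M\subseteq T_0\cup U\subseteq T\setminus\{M\}$. Lemma 2 gives $R_M^{T_0\cup U}=R_M$, and Lemma 1(i) gives (F1).

*(iii) Check (F2).* Suppose $\Phi(U)=\Phi(V)$ with $U\subsetneq V$. Put $T'=T\setminus(V\setminus U)$. Applying the relations indexed by $B\setminus V$ to both sides gives $X(T')=X(T)$.

The deleted modules lie outside $A_*$. By Lemma 2, the four relations in (4) are unchanged when $T$ is replaced by $T'$, as are the live fluents. Thus (4) also holds for $T'$.

By Lemma 1, the restriction of $u$ is reached by loading $T',N_1,N_2$ but not by loading $T',N_2,N_1$. This contradicts the order independence of the proper subset $T'\cup\{N_1,N_2\}$.

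*(iv) Check the restricted classes.* Under deterministic loading, each $\mathsf{Post}(T_0\cup U)$ has at most one element. The same then holds for $\Phi(U)$.

Now assume that loading actions have no dynamic laws. Take $p,U,M$ as in (F3). Since $W_{T_0}=W_T$, the module $M$ has no live private basic fluent. Condition (R1) is therefore independent of the target. It holds for some target by assumption, so it holds for $(p,p)$.

Choose $v\in\mathsf{Post}(T_0\cup U)$ that agrees with $y$ and has live part $p$. The sets $H_L$ contain only static heads. Since $v$ is admissible, its sealed defined values give an option at $(p,p)$ for each component of $\mathcal D[K\cup T_0\cup U]$. These options supply every defined literal of $p$, and inertia supplies every basic literal.

It remains to find an option for $M$. Extend $p$ arbitrarily to $q\in\mathsf{St}(W_{T\cup\{N_1\}})$. A module of $T$ has the same options at $(p,q)$ for loading $N_1$ as at $(p,p)$ for loading $M$. Indeed, only its static laws matter, and their live fluents belong to $W_T$.

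The set given by Lemma 2 for $R_{N_1}^T$ lies in $T_0$, so all its members have options at $(p,q)$. By Lemma 2(ii), so does $M$. Hence $(p,p)\in R_M$. ∎

## 6. Upper bounds

By (F2), a maximal chain of subsets of $B$ has distinct values, so $|B|<2^d$. To approach Proposition 1, we must reduce the exponent from order $d$ to $\sqrt{d\ln d}$.

### 6.1. Arbitrary relations

Condition (F1) says nothing about applying a relation twice, and the relations need not commute. We nevertheless find disjoint groups of indices that behave like repetitions of one relation. The use of sunflowers among subsets with equal values follows Erdős and Sárközy [9].

**Lemma 4.** *Every irredundant family on at most $d$ points has $|B|<2d^2r(d)$.*

*Proof.* Write $r=r(d)$ and $b=|B|$, and suppose $b\ge2d^2r$. Since $\Phi$ takes at most $2^d$ values, one value is shared by at least

$$
2^{-d}\binom bd\ \ge\ \Bigl(\frac b{2d}\Bigr)^d\ \ge\ (dr)^d\ >\ d!\,(r-1)^d
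$$

subsets of $B$ of size $d$. These subsets contain a sunflower

$$
U_0\cup P_1,\ \ldots,\ U_0\cup P_r .
$$

Here $P_1,\ldots,P_r$ are nonempty, pairwise disjoint, and disjoint from $U_0$.

Let $R$ be the composition of the relations indexed by $P_1$, in a fixed order. For $I\subseteq\{1,\ldots,r\}$, put $P_I=\bigcup_{i\in I}P_i$. We claim that

$$
\Phi(U_0\cup P_I)=\Phi(U_0)R^{|I|}. \tag{6}
$$

We use induction on $|I|$. The case $I=\emptyset$ is immediate. If $1\in I$, then (F1) gives

$$
\Phi(U_0\cup P_I)=\Phi(U_0\cup P_{I\setminus\{1\}})R,
$$

and the induction hypothesis applies.

If $1\notin I$, choose $i\in I$. We have $\Phi(U_0\cup P_i)=\Phi(U_0\cup P_1)$. The set $P_{I\setminus\{i\}}$ is disjoint from both arguments. Applying its relations to both sides gives

$$
\Phi(U_0\cup P_I)=\Phi\bigl(U_0\cup P_{(I\setminus\{i\})\cup\{1\}}\bigr).
$$

The index set on the right has size $|I|$ and contains $1$. The preceding case proves (6).

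Take $I=\{1,\ldots,t\}$ for $t=0,\ldots,r$. By (F2) and (6), the $r+1$ sets $\Phi(U_0)R^t$ are distinct. By (3), $R$ has at most $r$ distinct powers. This is a contradiction. ∎

### 6.2. Relations that permit an unchanged state

Under (F3), an additional module can often be inserted into an execution without changing its endpoint. We use this to build an increasing chain of sets of states. The sampling step is a standard $\varepsilon$-net argument [10].

**Lemma 5.** *Every irredundant family on at most $d$ points that satisfies (F3) has $|B|<4d^2+2d$.*

*Proof.* Suppose $b=|B|\ge4d^2+2d$. For $P\subseteq Q$, define

$$
\mathsf{Miss}(P)=\{M\in B\mid (p,p)\notin R_M\text{ for all }p\in P\}.
$$

Call $P$ *heavy* if $|\mathsf{Miss}(P)|\ge b/(2d)$.

Choose $2d^2$ members of $B$ independently and uniformly. For a fixed heavy $P$, they all avoid $\mathsf{Miss}(P)$ with probability at most $e^{-d}$. There are at most $2^d$ sets $P$, and $2^de^{-d}<1$. Hence some $V_0\subseteq B$ with $|V_0|\le2d^2$ meets $\mathsf{Miss}(P)$ for every heavy $P$.

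Let $V=\{M_1,\ldots,M_k\}$ contain $V_0$, with $k\le b/2$. For each $q\in\Phi(V)$, use (F1) to choose a path $p_0,\ldots,p_k=q$ such that

$$
p_0\in\Phi(\emptyset),\qquad (p_{t-1},p_t)\in R_{M_t}\quad(1\le t\le k).
$$

Let $P_q$ be its set of points. Since $p_{t-1}\in\Phi(\{M_1,\ldots,M_{t-1}\})$, condition (F3) gives $(p_{t-1},p_{t-1})\in R_{M_t}$. Thus $\mathsf{Miss}(P_q)$ is disjoint from $V$, so $P_q$ is not heavy.

There are at most $d$ endpoints $q$. The union of their sets $\mathsf{Miss}(P_q)$ therefore has fewer than $b/2$ elements. Choose $M\in B$ outside this union and outside $V$.

Each chosen path visits a point $p$ with $(p,p)\in R_M$. Inserting that step gives a path with the same endpoint for an ordering of $V\cup\{M\}$. By (F1) and (F2),

$$
\Phi(V)\subsetneq\Phi(V\cup\{M\}).
$$

Starting from $V_0$, we can repeat this $d+1$ times, because $|V_0|+d\le b/2$. A subset of $Q$ cannot grow strictly $d+1$ times. ∎

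### 6.3. Proof of Theorem 1

Propositions 1 and 2 give the lower bounds. For the upper bounds, apply Lemma 3 to a critical set $S$.

In the general case, Lemma 4 gives

$$
|B|+2\le2d^2r(d)+1\le2d^2\bigl(g(d)+d^2\bigr).
$$

Substitution in (5) proves (i). Equation (2) then gives the asymptotic formula.

Under deterministic loading, $\Phi$ takes at most $d+1$ values. By (F2), it takes $|B|+1$ distinct values on a maximal chain. Hence $|B|\le d$, and (5) proves (ii).

Without dynamic laws for loading actions, Lemma 5 gives $|B|+2\le4d^2+2d+1\le5d^2$, since $d\ge4$. Substitution in (5) proves (iii). ∎

## 7. When no bound exists

Theorem 1 would be stronger if more fluents could be treated as sealed. The next result shows that each requirement in Definition 2 is needed.

**Proposition 3.** *Drop any one of the following requirements on sealed fluents:*

1. *no initializer reads the fluent;*
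2. *a basic fluent is not in the head of a loading law;*
3. *a basic fluent is not in the head of a static law;*
4. *a defined fluent is declared by only one component;*
5. *a defined fluent occurs in no source condition of a loading law.*

*Under the resulting definition, systems with at most one live fluent have arbitrarily large critical sets.*

*Proof.* Section 3.1 proves Case 1. For the other cases, take inactive modules $M_1,\ldots,M_{n-1},N$ and initially false core fluents $x_1,\ldots,x_{n-1}$. Put $\chi=\bigwedge_t x_t$. Modules declare only the symbols in their laws, and all initializers return $\{\emptyset\}$.

*Case 2.* The $x_t$ are basic. The core has the laws $\mathit{load}(M_t)\ \mathsf{causes}\ x_t\ \mathsf{if}\ \top$ and

$$
\mathsf{nonexecutable}\ \mathit{load}(N)\ \mathsf{if}\ \neg\chi. \tag{7}
$$

*Case 3.* The $x_t$ are basic. The core has (7), and each $M_t$ has the static law $\mathsf{caused}\ x_t\ \mathsf{if}\ \top$.

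*Case 4.* The $x_t$ are defined. The core has the laws $\mathsf{caused}\ \neg x_t\ \mathsf{if}\ \neg x_t$. Each $M_t$ has $\mathsf{caused}\ x_t\ \mathsf{if}\ \top$, and $N$ has $\mathsf{caused}\ \bot\ \mathsf{if}\ \neg\chi$.

In these three cases, $x_t$ is true after a loading sequence exactly when $M_t$ has been loaded.

*Case 5.* The $x_t$ are defined, and the modules are empty. The core has (7) and the law $\mathsf{caused}\ \ell\ \mathsf{if}\ \ell$ for each literal $\ell$ on an $x_t$. It also has an initially true basic fluent $c$, with the law $\mathsf{caused}\ c\ \mathsf{if}\ \top$. For every $t$ and every loading action $a\ne\mathit{load}(M_t)$, add

$$
\mathsf{caused}\ \neg c\ \mathsf{if}\ x_t\ \mathsf{after}\ a\land\neg x_t .
$$

Thus $x_t$ can change from false to true only when $M_t$ is loaded, and is otherwise unrestricted. Loading a set $U$ without $N$ gives exactly the assignments in which $c$ is true and each true $x_t$ has $M_t\in U$.

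In Cases 2–5, sets without $N$ are order independent. A proper subset containing $N$ has no execution in any order. The full set has an execution exactly when $N$ is last, so it is critical. Each $x_t$ violates only the dropped requirement. The only fluent that remains live is $c$ in Case 5. ∎

**Unloading.** Define critical sets for unloading in the same way, using subsets of the active modules. Take a system with no fluents and active modules $M_1,\ldots,M_{n-1},N$. Let each $M_t$ have the single law

$$
\mathsf{nonexecutable}\ \mathit{unload}(N)\ \mathsf{if}\ \top,
$$

and let the other components have no laws. The modules $M_t$ can be unloaded in any order. The module $N$ can be unloaded only after all of them. The full set is therefore critical for every $n\ge2$.

This explains why Theorem 1 concerns loading. Loading one module suffices to put a law in force, while withdrawing that law may require unloading arbitrarily many modules.

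## 8. Related work

The closest result is Ji's loading-order theorem. Our proofs also use ideas from automata theory and additive combinatorics.

**Loading order and commuting operations.** Ji [1] proves the two-module theorem recalled in Section 2.3, and gives a two-module counterexample when (J6) fails. That paper does not bound critical sets, and we know of no earlier bound for them.

Pairwise commutation also underlies order-independent recovery in Cordis [11], convergence of replicated data types [12], and commutative automata networks [13]. Those results assume that the relevant operations commute as transformations of the whole state space. We assume only equal outcomes from one configuration, and allow each load to change later operations. The size of a critical set is analogous to the order of a feature interaction, which Apel et al. [14] study empirically.

**Nondeterministic automata.** Landau's function governs the cost of determinizing unary automata [8], and the cycles in Proposition 1 come from that setting. With many letters, much longer sequences can be necessary. Ryzhikov [15] gives automata with $d$ states and $d$ letters whose shortest word emptying the set of states has length $2^d-1$. Baburin and Cotterell [16] bound determinization when the transition matrices commute.

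Lemma 4 permits any number of letters and does not assume commuting matrices. It shows that agreement on words without repeated letters already forces the unary growth rate, up to a polynomial factor.

**Subset sums.** If $\Phi(U)$ is a subset sum in a finite abelian group, then (F2) says that no nonempty subset sums to zero. Van Emde Boas and Kruyswijk [17] bound the length of such a sequence by the group's exponent times a factor logarithmic in its order. Lemma 4 has a similar form, but no group is available. Its sunflower step adapts the argument of Erdős and Sárközy [9] for progressions in subset sums. Equation (6) takes the place of addition in that argument.

## 9. Discussion and conclusion

### 9.1. Limitations

- *Precision.* The upper and lower bounds in each part of Theorem 1 differ by a factor polynomial in $d$. We have not determined the exact values, or the constants in the exponents of $h_{\mathrm{det}}$ and $h_0$.
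- *Observations.* Like Ji's theorem, ours compares complete final configurations. The upper bounds do not cover tests that compare only selected fluents or goal formulas.
- *Cost.* The lower bounds concern the number of modules tested together. Each constructed catalogue is as large as its critical set, so they are not lower bounds on running time in the size of a ground system.

### 9.2. Future work

The upper bounds count every private fluent that can change during later loads. It remains to determine the growth rate when such fluents occur in many copies of a few fixed modules. Another question is which restrictions on laws give a bound for sequences that both load and unload modules.

### 9.3. Conclusion

For RAT systems with at most $w$ live fluents, order independence of all sets of inactive modules is determined by sets of bounded size. The best bound is $\exp((1+o(1))\sqrt{w2^w\ln2})$. This growth already occurs when one hypothesis of Ji's two-module theorem is removed. Requiring deterministic loading, or forbidding dynamic laws for loading actions, reduces the bound to a single exponential.
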